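\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\wb}{\overline w}
\newcommand{\Fh}{\widehat F}
\newcommand{\Gh}{\widehat G}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks[1]
\setlist{topsep=4pt,itemsep=2pt,parsep=0pt}
\title{Optimal Prediction Sets in the IID Covariate-Shift Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Under covariate shift with a known density ratio, randomized weighted
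conformal prediction with the inverse conditional-density score is known
to minimize target expected volume among rules valid for all
weighted-exchangeable laws. That class is larger than the iid model,
and it discards the fact that a density ratio has mean one.
We restore this constraint and identify the optimal rule at every
calibration size $m$.

We then require coverage only in the iid model. On a response domain of
finite volume, with regularity at the target score quantile, we determine
the minimum expected volume up to an error that is negligible relative to
the excess volume of the conformal oracle. The ratio needs no moment beyond
its mean. An explicit rule with finite-sample coverage attains the expansion.
The conformal oracle remains optimal to this order if the ratio is known
only up to a factor. If the ratio is known exactly, the excess volume of
the conformal oracle can tend to zero arbitrarily slowly while the optimal
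excess is $O(1/m)$. For square-integrable ratios we find the optimal
constant and attain it without knowing the covariate distribution.
\end{abstract}
\noindent\textbf{Keywords:}
conformal prediction, covariate shift, expected volume,
least favorable distribution, heavy-tailed weights

\section{Introduction}\label{sec:intro}

Suppose that $m$ calibration pairs are drawn independently from $P$ and a
test pair from $Q$, with a common conditional density $f(y\mid x)$ and a
known ratio $w=dQ_X/dP_X$. Weighted conformal calibration then gives
finite-sample target coverage \citep{tibshirani2019}.
\citet[Theorem~1]{li2026} proved that its randomized version with score
$1/f$, denoted $C^*$, has the smallest target expected volume among rules
valid over the class $\mathcal H_w$ of all weighted-exchangeable laws.
Appendix~A of that paper shows, with $m=1$ and $w\equiv1$, that this can
fail if coverage is required only in the iid model. We study the optimum
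in that model.

The closest result concerns estimation of a threshold. For a fixed score
and $\E_Pw^2<\infty$, \citet{pournaderi2026} showed that the constraint
$\E_Pw=1$ generally makes the weighted conformal threshold semiparametrically
inefficient. The efficient correction given there loses the finite-sample
coverage guarantee. We keep that guarantee and compare all prediction rules.

The paper has three main results.
\begin{enumerate}[leftmargin=*]
\item \emph{A finite-sample oracle for a normalized ratio.}
We intersect $\mathcal H_w$ with the constraint that $w$ has mean one.
The resulting class still contains the whole iid model. For every $m$,
its optimal rule belongs to an explicit one-parameter family that includes
$C^*$, and a covariance determines whether it is strictly better
(Theorem~\ref{thm:finite}). The minimum volume can drop from $+\infty$ to
a finite value.

\item \emph{The oracle volume in the iid model.}
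Theorem~\ref{thm:iid} gives matching upper and lower expansions for the
minimum volume when the ratio is known up to a factor, when it is known
exactly, and when both covariate laws are known. It allows
$\E_Pw^2=\infty$ and does not assume regularly varying tails. In the first
model it extends the optimality of $C^*$, to leading order in the excess
volume, to all iid-valid competitors. In the other two, the optimum is
attained by changing the conformal level through a product over the inputs.

\item \emph{Sharp constants and faster rates.}
If $\E_Pw^2<\infty$, we obtain the optimal coefficient of $1/m$
(Corollary~\ref{cor:constant}), and a rule that attains it using the same
information as $C^*$ (Corollary~\ref{cor:fitted}). The coefficient
corresponds to the semiparametric bound except in one explicit case, where
finite-sample validity forces a strictly larger value. With heavy tails,
the improvement over $C^*$ can be in the rate
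(Proposition~\ref{prop:rate}).
\end{enumerate}

Section~\ref{sec:setting} fixes notation, and
Sections~\ref{sec:finite}--\ref{sec:fitted} contain the results.
Section~\ref{sec:examples} gives examples, and Section~\ref{sec:related}
attributes the ideas we use. The longer estimates are in the appendices.

\section{Setting and budgeted calibration}\label{sec:setting}

Let $\mathcal Z=\mathcal X\times\mathcal Y$ be a product of standard Borel
spaces, $\mu$ a $\sigma$-finite measure on $\mathcal Y$, and
$w:\mathcal X\to[0,\infty)$ a measurable function. Fix a reference law $P$
with $\E_Pw=1$, and put $dQ=w\,dP$. We assume that $P_{Y\mid X}$ has a
jointly measurable $\mu$-density $f$ with $0<f<\infty$
$(P_X\otimes\mu)$-almost everywhere. Let $s=1/f$, with $s=1$ on the
exceptional set, and let $S=s(X,Y)$. Then
\begin{equation}\label{eq:condmean}
 \E_P[S\mid X]=V:=\mu(\mathcal Y)\qquad\text{almost surely.}
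\end{equation}
Throughout, $m\ge1$, $N=m+1$, and $p=1-\alpha\in(0,1)$. Expectations
without a subscript are under $P$ or $P^N$.

A rule $C$ maps a calibration sample $T\in\mathcal Z^m$, an input $x$, and
an independent uniform variable $U$ to a set $C(T,x,U)\subseteq\mathcal Y$,
with jointly measurable membership. Its risk is
\[
 R_m(C)=\E_{T\sim P^m,\,X\sim Q_X,\,U}\,\mu(C(T,X,U)).
\]
For $D=(z_1,\ldots,z_N)$, write $w_i=w(x_i)$, $s_i=s(z_i)$, and
\[
 \wb=\frac1N\sum_{i=1}^Nw_i,\qquad
 \Fh(v)=\frac1N\sum_{i=1}^Nw_i\1\{s_i\le v\},\qquad
 F(v)=Q\{S\le v\}.
\]

\paragraph{Validity classes.}
For an exchangeable law $\Pi$ on $\mathcal Z^N$ with $0<\E_\Pi\wb<\infty$,
let $\Pi^w$ have density $w(x_N)/\E_\Pi\wb$ with respect to $\Pi$. The last
coordinate is the test pair. Let $\Pi_D$ be the law of a uniform random
permutation of $D$. The class $\mathcal H_w$ of \citet{li2026} consists of
all mixtures of the laws $\Pi_D^w$, and it contains every $\Pi^w$. We consider
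\begin{align*}
 \mathcal E_w&=\{\Pi^w:\Pi\text{ exchangeable},\ \E_\Pi\wb=1\},\\
 \mathcal P_0&=\{(P'^N)^w:0<\E_{P'}w<\infty\}
   &&\text{(iid, ratio known up to a factor)},\\
 \mathcal P_1&=\{(P'^N)^w:\E_{P'}w=1\}
   &&\text{(iid, ratio known)},\\
 \mathcal P_2&=\{(P'^N)^w:P'_X=P_X\}
   &&\text{(iid, both covariate laws known)}.
\end{align*}
Here $P'$ ranges over all laws on $\mathcal Z$ with the stated property.
The members of $\mathcal P_1$ are the laws $P'^m\times Q'$ with
$dQ'=w\,dP'$, so $\mathcal P_1$ is the iid covariate-shift model. We have
\[
 \mathcal P_2\subseteq\mathcal P_1\subseteq\mathcal E_w\subseteq\mathcal H_w,
 \qquad \mathcal P_1\subseteq\mathcal P_0\subseteq\mathcal H_w.
\]
A rule is \emph{valid} over a class if its marginal coverage is at least
$p$ under each member. The infimum of $R_m(C)$ over rules valid over
$\mathcal C$ is denoted $\Opt_m(\mathcal C)$. Competing rules may be
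designed with full knowledge of $P$. In this notation, the theorem of
\citet{li2026} is $\Opt_m(\mathcal H_w)=R_m(C^*)$.

\paragraph{Budgets.}
Let $e_i(D)$ be the probability that $C$ includes $y_i$ when it is given
$x_i$ and the other $m$ observations in uniform random order. The
\emph{covered weight} of $C$ is the symmetric function
\[
 A_C(D)=\frac1N\sum_{i=1}^Nw_ie_i(D)\in[0,\wb].
\]
A \emph{budget} is a symmetric measurable function $B(D)\le\wb$. For
$w(x)>0$ and $D=(T,(x,y))$, define
\begin{equation}\label{eq:budget}
 y\in C_B(T,x,U)\iff
 \sum_{i=1}^Nw_i\1\{s_i<s_N\}+U\sum_{i=1}^Nw_i\1\{s_i=s_N\}<NB(D).
\end{equation}
If $w(x)=0$, return $\mathcal Y$. The budget $B=p\wb$ gives $C^*$.

\begin{lemma}[Coverage and risk]\label{lem:budget}
The coverage of a rule $C$ under $\Pi^w$ is $\E_\Pi A_C/\E_\Pi\wb$, and
\begin{equation}\label{eq:risk-lower}
 R_m(C)\ge\E\int_0^\infty\{A_C-\Fh(v)\}_+\,dv.
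\end{equation}
For every budget $B$, we have $A_{C_B}=B_+$ and
\begin{equation}\label{eq:risk-budget}
 R_m(C_B)=\E\int_0^\infty\{B-\Fh(v)\}_+\,dv.
\end{equation}
\end{lemma}

\begin{proof}
The coverage formula follows from exchangeability of $\Pi$. As in
\citet{li2026}, the identity $fs=1$ and symmetry of $P^N$ give
\[
 R_m(C)=\E\,\frac1N\sum_iw_is_ie_i
 =\E\int_0^\infty\frac1N\sum_iw_ie_i\1\{s_i>v\}\,dv.
\]
Scores at most $v$ contribute at most $\min\{\Fh(v),A_C\}$ to the covered
weight, which proves \eqref{eq:risk-lower}. Under $C_B$, the observations
with score $a$ contribute $\min\{\Fh(a),B_+\}-\min\{\Fh(a-),B_+\}$.
Summing over all $a$ gives $A_{C_B}=B_+$, and summing over $a>v$ gives
\eqref{eq:risk-budget}.
\end{proof}

The identity $A_{C_B}=B_+$ holds for any fixed score. The coverage
statements below therefore remain true with an independently fitted density.

\section{A finite-sample oracle theorem for a normalized ratio}
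\label{sec:finite}

\subsection{Affine budgets and the optimal rule}

Let $w_-=\inf_xw(x)$ and $w_+=\sup_xw(x)$. In this section assume
$w_-<1<w_+$, which holds whenever $Q\ne P$. Put
\begin{equation}\label{eq:affine}
 g_\lambda(x)=p+\lambda\{w(x)-1\},\qquad
 \Lambda_0=\{\lambda:g_\lambda\le w\}
 =\left[\frac{p-w_-}{1-w_-},\ \frac{w_+-p}{w_+-1}\right],
\end{equation}
where the right endpoint is $1$ if $w_+=\infty$. This interval contains
$[p,1]$. For $\lambda\in\Lambda_0$, let $C_\lambda$ be the rule with budget
$B_\lambda=p+\lambda(\wb-1)$. Thus $C_p=C^*$. Let
$q(D)=\inf\{v\ge0:\Fh(v)\ge p\wb\}$ be the cutoff used by $C^*$.

\begin{theorem}[Normalized finite-sample oracle]\label{thm:finite}
Each $C_\lambda$ with $\lambda\in\Lambda_0$ is valid over $\mathcal E_w$.
For every $m\ge1$ and every $\sigma$-finite $\mu$,
\begin{equation}\label{eq:finite}
 \Opt_m(\mathcal E_w)=\min_{\lambda\in\Lambda_0}R_m(C_\lambda),
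\end{equation}
and $\lambda\mapsto R_m(C_\lambda)\in[0,\infty]$ is convex.

Suppose also that $V<\infty$ and that, almost surely on $\{\wb>0\}$, the
function $\Fh$ does not take the value $p\wb$. The latter condition holds
if $w(X)$ has no atoms. Then $\Opt_m(\mathcal E_w)<R_m(C^*)$ if and only if
\[
 \Cov(q,\wb)<0,\qquad\text{or}\qquad
 \Cov(q,\wb)>0\ \text{ and }\ w_->0.
\]
\end{theorem}

\subsection{Proof of the finite-sample theorem}

\begin{proof}
If $\E_\Pi\wb=1$, then $\E_\Pi(B_\lambda)_+\ge\E_\Pi B_\lambda=p$. Hence
$C_\lambda$ is valid by Lemma~\ref{lem:budget}.

Conversely, let $C$ be valid over $\mathcal E_w$. If $\wb(D)=1$, validity
under $\Pi_D^w$ gives $A_C(D)\ge p$. If $\wb(D)<1<\wb(D')$, mix $\Pi_D$ and
$\Pi_{D'}$ with weights proportional to $\wb(D')-1$ and $1-\wb(D)$. The
mixture has mean weight one, so validity gives
\[
 \frac{p-A_C(D)}{1-\wb(D)}\le\frac{A_C(D')-p}{\wb(D')-1}.
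\]
Samples of both kinds exist. Choose a real $\lambda$ between the supremum
of the left side and the infimum of the right side. Then
$A_C\ge B_\lambda$ on all of $\mathcal Z^N$. At $D=(z,\ldots,z)$ this gives
$w(x)\ge g_\lambda(x)$, so $\lambda\in\Lambda_0$. Lemma~\ref{lem:budget}
now yields $R_m(C)\ge R_m(C_\lambda)$. By \eqref{eq:risk-budget} and Fatou's
lemma, the risk is convex and lower semicontinuous on the compact interval
$\Lambda_0$. This proves \eqref{eq:finite}.

Under the additional assumptions, the convex function
$\lambda\mapsto\int(B_\lambda-\Fh)_+\,dv$ on $\Lambda_0$ almost surely has
derivative $q(\wb-1)$ at $p$. This includes the case $\wb=0$, where
$w_-=0$ and the function vanishes on $\Lambda_0$. Scores at least $q$ carry
a fraction at least $\alpha$ of the weight, so
$\alpha q\sum_iw_i\le\sum_iw_is_i$. By \eqref{eq:condmean},
$\E[q\mid X_1,\ldots,X_N]\le V/\alpha$. Monotone convergence of difference
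quotients shows that the risk has derivative
$\E[q(\wb-1)]=\Cov(q,\wb)$ at $p$. The point $p$ is interior to $\Lambda_0$
if $w_->0$ and is its left endpoint if $w_-=0$. The criterion follows from
convexity.
\end{proof}

\section{The oracle in the iid model}\label{sec:iid}

\subsection{Product budgets}

Independence permits slopes outside $\Lambda_0$. For a measurable function
$g$ on $\mathcal X$ with $g\le w+\alpha m$, define
\begin{equation}\label{eq:product}
 r_g(x)=\frac{w(x)-g(x)-\alpha}{\alpha N}\ge-1,\qquad
 M_g=\prod_{i=1}^N\{1+r_g(x_i)\}.
\end{equation}
Let $C[g]$ be the rule with budget $\wb-\alpha M_g$. It is randomized
weighted conformal prediction at miscoverage level
$\min\{1,\alpha M_g/\wb\}$. This level depends only on the calibration and
test inputs.

\begin{proposition}[Finite-sample coverage]\label{prop:valid}
If $\E_{P'}w=1$ and $\E_{P'}g=p$, then $C[g]$ has coverage at least $p$
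under $(P'^N)^w$. In particular, whenever they are defined, $C[g_\lambda]$
is valid over $\mathcal P_1$, and $C[g]$ with $\E_Pg=p$ is valid over
$\mathcal P_2$.
\end{proposition}

\begin{proof}
The factors of $M_g$ are independent with mean one. By
Lemma~\ref{lem:budget}, coverage is at least
$\E_{P'^N}(\wb-\alpha M_g)=p$.
\end{proof}

\subsection{Assumptions and the iid oracle theorem}

We assume that
\begin{equation}\label{A1}\tag{A1}
 V<\infty,\qquad F(t)=p,\qquad F'(t)=h\in(0,\infty)
 \quad\text{for some }t>0.
\end{equation}
Only differentiability at $t$ is required. Write $I=\1\{S\le t\}$ and
$c(X)=\E[I\mid X]$. The population set $\{y:s(x,y)\le t\}$ has conditional
coverage $c(x)$ and target volume
\[
 R_\infty=\E_Q[SI]=\int_0^t\{p-F(v)\}\,dv.
\]
We call $R_m(C)-R_\infty$ the \emph{excess volume}. Define
\[
 \omega_m=\E_Q\min\{1,w/N\},\qquad
 \omega_m(\delta)=\E_Q\bigl[\min\{1,w/N\}\1\{|S-t|\le\delta\}\bigr].
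\]
Always $\omega_m\to0$, and $N\omega_m$ increases to $\E w^2$. If
$P\{w>x\}\asymp x^{-a}$ with $1<a<2$, then $\omega_m\asymp m^{1-a}$.
Our second assumption prevents the scores of heavily weighted points from
concentrating at $t$:
\begin{equation}\label{A2}\tag{A2}
 \lim_{\delta\downarrow0}\ \limsup_{m\to\infty}
 \frac{\omega_m(\delta)}{\omega_m}=0.
\end{equation}
It follows from \eqref{A1} when $\E w^2<\infty$, because
$N\omega_m(\delta)\le\E[w^2\1\{|S-t|\le\delta\}]$. For arbitrary $w$, it
holds if $P\{|S-t|\le\delta\mid X=x\}\to0$ uniformly in $x$ as
$\delta\downarrow0$.

For a function $g$ of the input, define
\begin{equation}\label{eq:Psi}
\begin{gathered}
 \Gamma_g(z,v)=g(x)-w(x)\1\{s(z)\le v\}-m\{F(v)-p\},\\
 \psi_g(z)=\sup_{\ell\ge0}\int_t^\ell\Gamma_g(z,v)\,dv,
 \qquad \Psi_m(g)=\E\,\psi_g(Z).
\end{gathered}
\end{equation}
Evaluating $\Psi_m$ involves one observation and a concave maximization in
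one variable. Let $\Lambda=\mathbb R$ if $w$ is bounded on $\mathcal X$,
and $\Lambda=(-\infty,1]$ otherwise. The three iid models correspond to
\[
 \mathcal G_0=\{pw\},\qquad
 \mathcal G_1=\{g_\lambda:\lambda\in\Lambda\},\qquad
 \mathcal G_2=\{g\text{ measurable}:0\le g\le w\}.
\]
Write $g^\circ=g+p-\E g$. On $\mathcal G_0$ and $\mathcal G_1$ we have
$g^\circ=g$.

\begin{theorem}[Oracle volume in the iid model]\label{thm:iid}
Assume \eqref{A1} and \eqref{A2}. For $j=0,1,2$, as $m\to\infty$,
\begin{equation}\label{eq:main}
 \Opt_m(\mathcal P_j)
 =R_\infty+\inf_{g\in\mathcal G_j}\Psi_m(g)+o(\omega_m).
\end{equation}
For large $m$ the infimum has a minimizer $g_m$ such that the following
rule is valid over $\mathcal P_j$ and has risk given by the right side of
\eqref{eq:main}: $C^*$ for $j=0$, and $C[g_m^\circ]$ for $j=1,2$.
Moreover,
\begin{equation}\label{eq:order}
 R_m(C^*)-R_\infty\asymp\omega_m.
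\end{equation}
Suppose, as is always the case when $\E w^2<\infty$, that
\begin{equation}\label{eq:nondeg}
 \liminf_{m\to\infty}\frac{\E_Q[\min\{1,w/N\}\,c(1-c)]}{\omega_m}>0.
\end{equation}
Then all three infima have order $\omega_m$, and hence
\[
 \frac{\Opt_m(\mathcal P_j)-R_\infty}{\inf_{g\in\mathcal G_j}\Psi_m(g)}
 \longrightarrow1.
\]
\end{theorem}

The lower bound uses one least favorable law. Its density with respect to
$P$ is proportional to the maximizer $\ell(z)$ in \eqref{eq:Psi}. The
first-order condition for $g_m$ places this law in the model, apart from a
boundary case that is handled by approximation.

\subsection{Proof of the iid oracle theorem}

Assume \eqref{A1} and \eqref{A2}. The positive constants $K,\kappa$ may
change from line to line but do not depend on $m$. We often omit the
subscript $m$, and use the abbreviations
\[
 u=\frac wN,\quad b=\frac{1+w}N,\quad \chi(x)=\min\{x^2,|x|\},\quad
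 d(v)=|F(v)-p|,\quad J(v)=\int_t^v(F-p).
\]
Monotonicity of $F$ and \eqref{A1} give, for all real $v$,
\begin{equation}\label{eq:d}
 \kappa\min\{1,|v-t|\}\le d(v)\le K\min\{1,|v-t|\}.
\end{equation}
Since $N\E\chi(u)=\omega$ and $N\omega\ge\E[w\min\{1,w\}]>0$, we also have
\begin{equation}\label{eq:scale}
\begin{gathered}
 1/N\le K\omega,\qquad N\E\chi(b)=\E[(1+w)\min\{1,b\}]\le K\omega,\\
 \E\bigl[w\min\{1,b\}\1\{|S-t|\le\delta\}\bigr]
 \le\omega(\delta)+K\delta\omega.
\end{gathered}
\end{equation}

Call a sequence $g=g_m$ \emph{regular} if $|g|\le K(1+w)$ and $g\le w+K$ on
$\mathcal X$. Then $C[g]$ is defined for large $m$. Sequences in
$\mathcal G_2$ are regular, as is $g_{\lambda_m}$ for bounded
$\lambda_m\in\Lambda$. A \emph{selection} for $g$ is a measurable function
$\ell(z)$ attaining the supremum in \eqref{eq:Psi}.

\begin{lemma}[Maximizers]\label{lem:max}
Let $g$ be regular and $m$ large.
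\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The maximizers in \eqref{eq:Psi} form a compact interval with
measurable endpoints. For some constant $\varepsilon_0\in(0,1)$, every
selection satisfies
\[
 \ell\le\max\{s,t+1\},\qquad
 |\ell-t|\le Kb\quad\text{if }b\le\varepsilon_0.
\]
In particular, $|\ell-t|\le K\min\{1,b\}(1+s)$.
\item We have $\Psi_m(g)\le K\omega$ and
$N(\E\ell-t)=(\E g-p)/h+o(1)$. If $\E w^2<\infty$, then
$N\Psi_m(g)=\E(g-wI)^2/(2h)+o(1)$.
\item If $\E g\to p$, then $g^\circ$ is regular and
$\Psi_m(g^\circ)=\Psi_m(g)+o(1/N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Gamma_g(z,\cdot)$ is nonincreasing. For $v>\max\{s,t+1\}$ it
is at most $K-m\kappa<0$. The maximizers therefore form the interval from
$\inf\{v\ge0:\Gamma_g\le0\}$ to $\inf\{v\ge0:\Gamma_g<0\}$. The first two
terms of $\Gamma_g$ are bounded in absolute value by $Kmb$. By
\eqref{eq:d}, $\Gamma_g$ has the sign of $t-v$ whenever
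$\min\{1,|v-t|\}>Kb$. This proves (a).

Since $J\ge0$, we have $0\le\psi_g\le K(1+w)|\ell-t|$. Now (a),
\eqref{eq:condmean}, and \eqref{eq:scale} give $\Psi_m(g)\le K\omega$.
As $Q\{S=t\}=0$, $P$-almost every $z$ has $w(x)=0$ or $s(z)\ne t$. For such
$z$, uniformly for bounded $a$,
\[
 \Gamma_g(z,t+a/N)=g-wI-ha+o(1).
\]
Thus $N(\ell-t)-(g-wI)/h\to0$ and $N\psi_g-(g-wI)^2/(2h)\to0$. These
differences are bounded by $K(1+w)(1+s)$ and $K(1+w)^2(1+s)$, respectively.
Dominated convergence and \eqref{eq:condmean} prove (b).

Replacing $g$ by $g^\circ$ adds $(p-\E g)(\ell-t)$ to the integral in
\eqref{eq:Psi}. Selections for both functions satisfy $\E|\ell-t|\le K/N$,
which proves (c).
\end{proof}

\begin{lemma}[A lower estimate for $\Psi_m$]\label{lem:test}
Let $g$ be integrable, let $\zeta(z)$ be measurable with
$|\zeta|\le\min\{1,b\}$, and let $0<\eta\le\min\{1,t\}$. Then
\[
 \Psi_m(g)\ge\eta\bigl\{\E[(g-wI)\zeta]-\omega(\eta)-K\eta\omega\bigr\},
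\]
where $K$ does not depend on $g$, $\zeta$, or $\eta$.
\end{lemma}

\begin{proof}
Take $\ell=t+\eta\zeta$ in \eqref{eq:Psi}. By \eqref{eq:d},
\[
 \psi_g\ge\eta\zeta(g-wI)-\eta w|\zeta|\1\{|s-t|\le\eta\}-Km\eta^2\zeta^2.
\]
Take expectations and apply \eqref{eq:scale}.
\end{proof}

The next two propositions are proved in Appendices~\ref{app:upper}
and~\ref{app:lower}.

\begin{proposition}[Upper bound]\label{prop:upper}
If $g$ is regular and $\E g\to p$, then
\[
 R_m(C[g^\circ])\le R_\infty+\Psi_m(g)+o(\omega).
\]
Also, $R_m(C^*)\le R_\infty+\Psi_m(pw)+o(\omega)$.
\end{proposition}

\begin{proposition}[Lower bound]\label{prop:lower}
Let $g$ be regular with $\E g\to p$, let $\ell$ be a selection for $g$, and
put $dP'=(\ell/\E\ell)\,dP$. Then $\E_{P'}w<\infty$ and, uniformly over all
rules $C$,
\begin{equation}\label{eq:lower}
 R_m(C)\ge R_\infty+\Psi_m(g)
 +t\bigl\{\E_{P'^N}A_C-\E_{P'}g^\circ\bigr\}-o(\omega).
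\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
For each $j$, we find a regular sequence of minimizers with $\E g\to p$,
and a selection for which every rule valid over $\mathcal P_j$ satisfies
\begin{equation}\label{eq:feasible}
 \E_{P'^N}A_C\ge\E_{P'}g^\circ.
\end{equation}
Propositions~\ref{prop:valid}, \ref{prop:upper}, and~\ref{prop:lower} then
give \eqref{eq:main} and its attainment. We use a standard fact about the
maximum of a continuous, compactly indexed family of affine functions: its
left and right derivatives are the smallest and largest slopes among the
maximizers.

\emph{Ratio known up to a factor.}
Take $g=pw$ and any selection. If $\E_{P'}w>0$, then \eqref{eq:feasible} is
the coverage requirement under $(P'^N)^w$. Otherwise both sides vanish.

\emph{Known ratio.}
If $w=1$ $P$-almost surely, all $\lambda$ give the same value of $\Psi_m$.
Take $\lambda=p$; then $\E_{P'}w=1$ and \eqref{eq:feasible} holds.
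Otherwise put $\omega'=\E[|w-1|\min\{1,|w-1|/N\}]$. Then
\[
 N\omega'\ge\E\chi(w-1)>0,\qquad
 N\omega\le2+\E[w\min\{w,N\}\1\{w\ge2\}]\le2+4N\omega',
\]
so $\omega'\ge\kappa\omega$. Apply Lemma~\ref{lem:test} with a fixed $\eta$
and $\zeta=\operatorname{sign}\{\lambda(w-1)\}\min\{1,|w-1|/N\}$. It gives
$\Psi_m(g_\lambda)\ge(\kappa|\lambda|-K)\omega$ for all $\lambda$, whereas
$\Psi_m(g_p)\le K\omega$. On each bounded part of $\Lambda$,
Lemma~\ref{lem:max}(a) shows that $\psi_{g_\lambda}(z)$ is Lipschitz in
$\lambda$ for large $m$, with the integrable constant $K(1+w)(1+s)$.
Hence there is a bounded sequence of minimizers $\lambda_m$, and one-sided
derivatives may be taken inside the expectation.

The slope associated with $\ell$ is $(w-1)(\ell-t)$. The left derivative at
$\lambda_m$ is nonpositive. Choosing an endpoint of the interval of
maximizers according to the sign of $w-1$ therefore gives a selection
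$\ell^-$ with $\E[(w-1)\ell^-]\le0$. If $\lambda_m$ is interior to
$\Lambda$, the right derivative likewise gives a selection $\ell^+$ with
$\E[(w-1)\ell^+]\ge0$. A convex combination is a selection with
$\E[(w-1)\ell]=0$. Then $\E_{P'}w=1$ and $\E_{P'}g_{\lambda_m}=p$, so
\eqref{eq:feasible} is again the coverage requirement.

In the remaining case $w$ is unbounded and $\lambda_m=1$. Use $\ell^-$, so
that $a=\E_{P'}w\le1$. Choose points $z_k$ with $1<w(x_k)\to\infty$, and put
\[
 P_k=(1-\varepsilon_k)P'+\varepsilon_k\delta_{z_k},\qquad
 \varepsilon_k=\frac{1-a}{w(x_k)-a}.
\]
Then $\E_{P_k}w=1$. Since $\wb-A_C\ge0$, validity gives
\[
 (1-\varepsilon_k)^N\E_{P'^N}(\wb-A_C)\le\E_{P_k^N}(\wb-A_C)\le\alpha.
\]
Letting $k\to\infty$ yields
$\E_{P'^N}A_C\ge a-\alpha=\E_{P'}g_{\lambda_m}$.

\emph{Known covariate laws.}
The value $\psi_g(x,y)$ depends on $g$ only through $\gamma=g(x)$. For
almost every $x$, its conditional mean given $X=x$ is finite, convex, and
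Lipschitz in $\gamma\in[-1,w(x)+1]$, by Lemma~\ref{lem:max}(a). If
$\gamma\le0$, then $\Gamma_g\le0$ for $v>t$, so the supremum may be
restricted to $\ell\le t$. The conditional mean is thus nonincreasing for
$\gamma\le0$. Similarly, it is nondecreasing for $\gamma\ge w(x)$. Let
$g_m(x)$ be its smallest minimizer in $[0,w(x)]$, with $g_m=pw$ on the
exceptional set. This function is measurable and minimizes $\Psi_m$ over
$\mathcal G_2$.

The point $g_m(x)$ is an interior minimizer on $[-1,w(x)+1]$, and the slope
associated with $\ell$ is $\ell-t$. Hence the smallest and largest
selections satisfy $\E[\ell_{\min}\mid X]\le t\le\E[\ell_{\max}\mid X]$. A
convex combination with coefficient depending on $x$ is a selection with
$\E[\ell\mid X]=t$. Lemma~\ref{lem:max}(b) gives $\E g_m\to p$. Also
$P'_X=P_X$, so \eqref{eq:feasible} holds.

\emph{Orders of magnitude.}
The upper bounds of order $\omega$ are in Lemma~\ref{lem:max}(b). For the
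lower bounds, use Lemma~\ref{lem:test} with a small fixed $\eta$, chosen by
\eqref{A2}. With $\zeta=(p-I)\min\{1,u\}$,
\[
 \E[(pw-wI)\zeta]\ge\min\{p,\alpha\}^2\omega,
\]
which proves \eqref{eq:order}. With $\zeta=(c-I)\min\{1,u\}$, every $g$
satisfies
\[
 \E[(g-wI)\zeta]=\E_Q[\min\{1,u\}\,c(1-c)],
\]
which proves the assertion under \eqref{eq:nondeg}. If $\E w^2<\infty$, the
ratio in \eqref{eq:nondeg} tends to $\E[w^2c(1-c)]/\E w^2$. Were this zero,
$c$ would take only the values $0$ and $1$ under $Q$, both with positive
probability since $\E_Qc=p$. By \eqref{eq:condmean}, the first value forces
$V>t$ and the second forces $V\le t$, a contradiction.
\end{proof}

\section{From the oracle volume to a fitted calibration}\label{sec:fitted}

\subsection{Square-integrable ratios}

\begin{corollary}[Optimal constants]\label{cor:constant}
Assume \eqref{A1} and $\E w^2<\infty$. Then
\[
 m\{\Opt_m(\mathcal P_j)-R_\infty\}\to\frac{\sigma_j^2}{2h},\qquad
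 m\{R_m(C^*)-R_\infty\}\to\frac{\sigma_0^2}{2h},
\]
where $\sigma_0^2=\E[w^2(I-p)^2]$, $\sigma_2^2=\E[w^2c(1-c)]>0$, and
\begin{equation}\label{eq:sigma1}
 \sigma_1^2=\sigma_0^2-\frac{\Cov_Q(w,I)^2}{\Var_P(w)}
 +\1\{w_+=\infty\}\,
 \frac{\alpha^2\bigl(1-\E_Q[w\mid S>t]\bigr)_+^2}{\Var_P(w)}.
\end{equation}
If $\Var_P(w)=0$, then $\sigma_1^2=\sigma_0^2$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:max}(b) to the minimizers in Theorem~\ref{thm:iid} and
to each fixed $g\in\mathcal G_j$. This gives the limits with
$\sigma_j^2=\inf_{g\in\mathcal G_j}\E(g-wI)^2$. For $j=2$ the minimizer is
$wc$. For $j=1$, write $g_\lambda-wI=(\lambda-1)(w-1)+w(1-I)-\alpha$. If
$\Var_P(w)>0$, then
\[
 \sigma^2(\lambda):=\E(g_\lambda-wI)^2
 =\sigma^2(\lambda^\dagger)+(\lambda-\lambda^\dagger)^2\Var_P(w),
\]
where
\begin{equation}\label{eq:slope}
 \lambda^\dagger=1-\frac{\E[w(w-1)\1\{S>t\}]}{\E(w-1)^2}
 =p+\frac{\Cov_Q(w,I)}{\Var_P(w)}.
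\end{equation}
Minimizing over $\Lambda$ and using $\sigma^2(p)=\sigma_0^2$ gives
\eqref{eq:sigma1}.
\end{proof}

The first two terms of \eqref{eq:sigma1} form the efficient variance of
\citet{pournaderi2026}. The corresponding volume is therefore compatible
with finite-sample coverage unless $w$ is unbounded and
$\E_Q[w\mid S>t]<1$. In that case no valid rule attains it, and the third
term gives the exact loss. The reason appears in the laws $P_k$ above:
target mass can be placed at inputs that calibration almost never observes.

The optimal slope depends on $P_X$, but it can be estimated. For $m\ge2$,
use the first $k=\lfloor\sqrt m\rfloor$ calibration observations to compute
\[
 \widehat t=\inf\Bigl\{v\ge0:\sum_{i\le k}w_i\1\{s_i>v\}\le\alpha k\Bigr\},
 \qquad
 \widetilde\lambda
 =1-\frac{\sum_{i\le k}w_i(w_i-1)\1\{s_i>\widehat t\,\}}
         {\sum_{i\le k}(w_i-1)^2}.
\]
Let $\widehat\lambda$ be the point of $\Lambda$ nearest to
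$\widetilde\lambda$. The rule $\widehat C$ applies
$C[g_{\widehat\lambda}]$ to the other $m-k$ observations. If the
denominator vanishes, or if $g_{\widehat\lambda}\le w+\alpha(m-k)$ fails
somewhere on $\mathcal X$, it applies $C^*$ to them instead. Like $C^*$,
this rule depends only on $f$, $w$, $p$, and the data.

\begin{corollary}[An estimated slope]\label{cor:fitted}
For every $m\ge2$, $\widehat C$ is valid over $\mathcal P_1$. For every
$P_X$ for which \eqref{A1} holds, $\E w=1$, and $\E w^2<\infty$,
\[
 R_m(\widehat C)=\Opt_m(\mathcal P_1)+o(1/m).
\]
\end{corollary}

\begin{proof}
Validity follows by conditioning on the first $k$ observations. It remains
to bound the risk from above. If $\Var_P(w)=0$, the rule is almost surely
$C^*$ with $m-k$ observations, and Corollary~\ref{cor:constant} applies.

Otherwise the law of large numbers gives $\widehat t\to t$ in probability.
Since $\E[w|w-1|\1\{|S-t|\le\delta\}]\to0$ as $\delta\downarrow0$, it also
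gives $\widetilde\lambda\to\lambda^\dagger$ in probability. By
Cauchy--Schwarz,
\[
 |\widetilde\lambda-1|
 \le1+\Bigl\{k^{-1}\sum_{i\le k}(w_i-1)^2\Bigr\}^{-1/2}.
\]
Hoeffding's inequality for $\min\{1,(w_i-1)^2\}$ shows that
$\widehat\lambda$ is defined and bounded by a constant $K$, outside an event
of probability at most $e^{-\kappa k}$. That event contributes at most
$Ve^{-\kappa k}=o(1/m)$ to the risk. Proposition~\ref{prop:upper} and
Lemma~\ref{lem:max}(b) hold for every bounded sequence in $\Lambda$, hence
uniformly on $\Lambda\cap[-K,K]$. Therefore
\[
 R_m(\widehat C)\le R_\infty
 +\frac{\E[\sigma^2(\widehat\lambda)\1\{|\widehat\lambda|\le K\}]}{2h(m-k)}
 +o(1/m)=R_\infty+\frac{\sigma_1^2+o(1)}{2hm}.\qedhere
\]
\end{proof}

\subsection{A faster rate under heavy tails}

The rule $C_1$, with budget $\wb-\alpha$, is unaffected by large weights
attached to small scores.

\begin{proposition}[Large weights inside the population set]\label{prop:rate}
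Assume \eqref{A1} and $\E[w^2S\,\1\{S>t-\delta\}]<\infty$ for some
$\delta\in(0,t)$. Then $R_m(C_1)=R_\infty+O(1/m)$. In particular, the
excess volumes $\Opt_m(\mathcal P_1)-R_\infty$ and
$\Opt_m(\mathcal E_w)-R_\infty$ are at most $K/m$.
\end{proposition}

The proof is in Appendix~\ref{app:rate}.

\section{Examples}\label{sec:examples}

\paragraph{Finite instead of infinite volume.}
Let $\mathcal Y=\mathbb R$ with Lebesgue measure, and let $f(\cdot\mid x)$
be standard normal. Suppose that $w_->p$ and that $w$ is essentially
unbounded. With positive probability $pw(X)>\alpha\sum_{i\le m}w_i$, and
then $C^*$ includes every $y$ with probability bounded away from zero.
Thus $\Opt_m(\mathcal H_w)=\infty$ for all $m$, as shown by
\citet[Appendix~A]{li2026}. Here $0\in\Lambda_0$. Once $mw_-\ge pN$,
\eqref{eq:budget} shows that $C_0$ excludes every $y$ with
$|y|>\max_{i\le m}|Y_i|$. Hence
$\Opt_m(\mathcal E_w)\le2\E\max_{i\le m}|Y_i|<\infty$.

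\medskip
In the remaining examples, $\mathcal Y=[0,1]$, $p=0.9$, $Q_X\{0\}=1/2$,
$f(y\mid0)=2y$, and $f(y\mid x)=1$ for $x\ne0$. Then $F(v)=1-1/(8v^2)$ for
$v\ge1$. Thus \eqref{A1} holds with $t=\sqrt5/2$, and $c(0)=0.8$ while
$c(x)=1$ for $x\ne0$. Only the input $0$ produces scores near $t$, so
\eqref{A2} holds as well.

\paragraph{An arbitrarily large factor.}
Let $\mathcal X=\{0,1\}$ and $P_X\{1\}=\pi\in(0,1/2)$. Every function with
$P$-mean $p$ is some $g_\lambda$, so $\sigma_1=\sigma_2$. We obtain
\[
 \sigma_0^2=\frac{0.17}{4(1-\pi)}+\frac{0.01}{4\pi},\qquad
 \sigma_1^2=\frac{0.16}{4(1-\pi)},\qquad
 \frac{R_m(C^*)-R_\infty}{R_m(\widehat C)-R_\infty}
 \longrightarrow1+\frac1{16\pi}.
\]

\paragraph{An arbitrarily slow rate.}
Let $\mathcal X=\{0,1,2,\ldots\}$. For $x\ge1$ put $w(x)=x$ and
$P_X\{x\}=Q_X\{x\}/x$, and give the remaining source mass to $0$. Since
$\omega_m\ge Q_X\{X\ge N\}$, the choice of $Q_X$ and \eqref{eq:order} make
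the excess volume of $C^*$ tend to zero as slowly as desired.
Proposition~\ref{prop:rate} applies with any $\delta<t-1$, so the excess
volume of $C_1$ is $O(1/m)$ for every such choice.

\paragraph{A loss forced by validity.}
In the preceding example, let $Q_X$ have unbounded support and finite
mean. Then $\E w^2<\infty$ and $\E_Q[w\mid S>t]=w(0)<1$. The last term of
\eqref{eq:sigma1} is strictly positive.

\section{Related work and scope of the comparison}\label{sec:related}

\paragraph{Optimal prediction sets.}
Finite-sample optimality of inverse-density conformal prediction under
exchangeability is developed by \citet{hoff2023}, \citet{koning2025}, and
\citet[Theorem~7]{tibshirani2026}. \citet{li2026} proves the weighted
version, whose setting and risk identity we use. Without shift,
\citet{vovk2025a,vovk2025b} compares conformal p-values and e-values with
those valid only for iid data, and shows that limited improvements are
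possible. Bounding a composite testing problem through a least favorable
law is classical \citep[Section~3.8]{lehmann2005}.

\paragraph{Normalization and efficiency.}
Using $w-1$ as a control variate is standard in importance sampling
\citep{hesterberg1995}. Valid p-values with unnormalized weights appear in
\citet{harrison2012} and, for conformal prediction, in
\citet[Section~6.1]{barber2025}. Our $C_1$ is a randomized form of that
construction. The variance $\sigma^2(\lambda^\dagger)$ and the role of
$\Cov_Q(w,I)$ are due to \citet{pournaderi2026}, who also obtains stable
limits for the coverage of the usual rule under regularly varying tails.
The variance $\sigma_2^2$ is familiar from augmented weighting
\citep{robins1994}, and \citet{wang2026} use moment information to reduce
the variance of training-conditional coverage. \citet{isaev2026} prove
minimax rates for coverage profiles on constructed benchmarks with bounded
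ratios. Theorem~\ref{thm:iid} concerns expected volume at each fixed $P$,
and its competitors need not be threshold rules or regular estimators.

\paragraph{Merging e-values.}
Under $\mathcal E_w$, the quantity $(\wb-A_C)/\alpha$ of a valid rule has
mean at most one under each untilted law $\Pi$. It can be viewed as merging
the e-values $w_1,\ldots,w_N$. Our affine and product budgets parallel the
merging functions of \citet{vovkwang2021} for dependent and independent
e-values. For $g=g_\lambda$, the product in \eqref{eq:product} is a betting
martingale of the kind used by \citet{waudby2024}.

\section{Discussion}

Coverage holds at finite $m$ throughout, and Theorem~\ref{thm:finite} is
exact. Optimality over the iid classes is asymptotic, with $P$ fixed; we do
not identify an exact finite-$m$ optimizer for them. If
\eqref{eq:nondeg} fails, the remainder in \eqref{eq:main} may exceed the
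optimal excess volume, although it remains negligible relative to that of
$C^*$. Assumption \eqref{A1} excludes an atom or a gap of the score
distribution at $t$. The gains require the normalizing constant of the
ratio, and the case $j=0$ shows that no leading-order gain is available
without it. When $\E w^2=\infty$, our optimal slope uses the reference law,
and we do not show that it can be estimated.

\appendix
\section{Sums and products of small independent variables}\label{app:tools}

We use $\chi(x+y)\le4\{\chi(x)+\chi(y)\}$ and
$\chi(ax)\le\max\{|a|,a^2\}\chi(x)$ without comment. Suppose $\phi$ has
bounded derivatives of orders one to three, and write
$\phi[x;y]=\phi(x+y)-\phi(x)-\phi'(x)y$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\begin{gathered}
 |\phi[x;y]|\le K\chi(y),\qquad
 |\phi[x;y]-\phi[0;y]|\le K|x|\chi(y),\\
 |\phi[0;y]-\phi[0;y']|\le K|y-y'|\min\{1,|y|+|y'|\}.
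\end{gathered}
\end{equation}
The convex function $\chi_0(x)=\sqrt{1+x^2}-1$ satisfies
$\chi/3\le\chi_0\le\chi$. Applying the first bound to $\chi_0$ and
telescoping shows that martingale differences $y_k$ satisfy
\begin{equation}\label{eq:martingale}
 \E\chi\Bigl(\sum_ky_k\Bigr)\le K\sum_k\E\chi(y_k).
\end{equation}

\begin{lemma}[Reduction to one observation]\label{lem:one}
For each $m$, let $(a_i,r_i)$, $i\le N$, be iid pairs with mean zero,
$r_i\ge-1$, and $N\E[\chi(a_1)+\chi(r_1)]\le K_0\omega$. Fix
$\beta\in\mathbb R$, and put
\[
 M_k=\prod_{i\le k}(1+r_i),\qquad
 \Xi_k=\sum_{i\le k}a_i+\beta(M_k-1).
\]
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For $k\le N$, $\E\chi(\Xi_k)\le K\omega$, where $K$ depends only on
$K_0$ and $\beta$. Consequently $\E|\Xi_k|\le K\sqrt\omega$ and
$\Prob\{|\Xi_k|>x\}\le K\omega/\chi(x)$ for $x>0$.
\item If $\phi$ is a fixed Lipschitz function with
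$\phi(x)=\gamma x^2+o(x^2)$ at zero, then
\[
 \E\phi(\Xi_N)=N\E\phi(a_1+\beta r_1)+o(\omega).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ be the first $k$ with $M_k>2$, and $\tau=\infty$ if there is
none. The increments of $M_{k\wedge\tau}$ are bounded by $2|r_k|$, so
\eqref{eq:martingale} gives $\E\chi(M_{k\wedge\tau}-1)\le K\omega$. On
$\{\tau\le N\}$ we have $1+M_\tau\le3\chi(M_\tau-1)$. Therefore
\begin{equation}\label{eq:stop}
 \E[(1+M_k)\1\{\tau\le k\}]=\E[(1+M_\tau)\1\{\tau\le k\}]\le K\omega.
\end{equation}
Splitting according to whether $\tau\le k$ gives
$\E\chi(M_k-1)\le K\omega$. Apply \eqref{eq:martingale} to the $a_i$ to
obtain (a).

For (b), first suppose that $\phi$ has bounded derivatives of orders one to
three. Condition at time $\tau$ and apply (a) to the later variables. By
\eqref{eq:stop},
\[
 \E|\phi(\Xi_N)-\phi(\Xi_{N\wedge\tau})|
 \le K\sqrt\omega\,\E[(1+M_\tau)\1\{\tau\le N\}]\le K\omega^{3/2}.
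\]
The martingale property gives
\[
 \E\phi(\Xi_{N\wedge\tau})
 =\sum_{k=1}^N\E\bigl[\1\{\tau\ge k\}\,
   \phi[\Xi_{k-1};a_k+\beta M_{k-1}r_k]\bigr].
\]
On $\{\tau\ge k\}$ we have $0\le M_{k-1}\le2$. Since $\phi[0;y]=\phi(y)$,
\eqref{eq:taylor} bounds the error in replacing the $k$th remainder by
$\phi(a_k+\beta r_k)$ by
\[
 K\bigl(|\Xi_{k-1}|+|M_{k-1}-1|\bigr)\,\chi(|a_k|+|r_k|).
\]
The two factors are independent, so the total expected error is
$O(\omega^{3/2})$. Removing the indicators then costs at most
$\Prob\{\tau\le N\}\,N\E|\phi(a_1+\beta r_1)|=O(\omega^2)$.

For general $\phi$ and $\eta>0$, choose $\delta\le1/2$ with
$|\phi(x)-\gamma x^2|\le\eta x^2$ on $[-2\delta,2\delta]$. Let
$\widetilde\phi$ be a mollification of $\phi$ with uniform error at most
$\eta\delta^2$. Let $\theta$ be a smooth $[0,1]$-valued function equal to
one on $[-\delta,\delta]$ and zero outside $[-2\delta,2\delta]$. The smooth
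case applies to $\theta\gamma x^2+(1-\theta)\widetilde\phi$, which differs
from $\phi$ by at most $\eta\chi$. By (a), this changes each side by at
most $K\eta\omega$. Let $\eta\downarrow0$.
\end{proof}

We also need a maximal inequality. Let $E_v$ be nested subintervals of an
interval $E$, and let
\[
 \Delta=\sup_v\Bigl|\sum_{i=1}^Nu_i\1\{S_i\in E_v\}-Q\{S\in E_v\}\Bigr|.
\]
For convex nondecreasing $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$, and
independent random signs $\epsilon_i$,
\begin{equation}\label{eq:maximal}
 \E\Phi(\Delta)
 \le\E\Phi\Bigl(2\sup_v\Bigl|\sum_i\epsilon_iu_i\1\{S_i\in E_v\}\Bigr|\Bigr)
 \le2\,\E\Phi\Bigl(2\Bigl|\sum_i\epsilon_iu_i\1\{S_i\in E\}\Bigr|\Bigr).
\end{equation}
The first step is symmetrization \citep[Lemma~2.3.1]{vaart1996}. Given the
data, the signed sums are partial sums of independent symmetric variables
in a suitable order. L\'evy's inequality bounds the tail of their maximum
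modulus by twice the tail of the full sum's modulus, which gives the second
step.

\section{Proofs of the upper bounds}\label{app:upper}

Write $\Gh(v)=\wb-\Fh(v)=\sum_iu_i\1\{S_i>v\}$. In this appendix, $\pm$
denotes the sign of $v-t$. If a budget satisfies $\E B=p$, then
$\E\int_0^t(B-\Fh)\,dv=R_\infty$. Using $x_+=x+(-x)_+$ for $v<t$ in
\eqref{eq:risk-budget} gives
\begin{equation}\label{eq:excess}
 R_m(C_B)-R_\infty=\int_0^\infty\E\bigl[\pm\{B-\Fh(v)\}\bigr]_+\,dv.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:upper}}

By Lemma~\ref{lem:max}(c), we may assume $\E g=p$. Put $r_i=r_g(X_i)$.
These variables are centered, and regularity gives $-K/N\le r_i\le Kb_i$.
Both rules have budget $\wb-\alpha M$ with $M\ge0$ and $\E M=1$. For $C[g]$,
$M=\prod_i(1+r_i)$. For $C^*$, we have $g=pw$ and $M=1+\sum_ir_i=\wb$. Define
\[
 \Xi(v)=\Gh(v)-\{1-F(v)\}-\alpha(M-1),\qquad
 \Xi^1(v)=u_1\1\{S_1>v\}-\frac{1-F(v)}N-\alpha r_1.
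\]
By \eqref{eq:scale}, Lemma~\ref{lem:one} applies to $\Xi(v)$, with a
constant uniform in $v$ and with one-observation term $\Xi^1(v)$. For
$C^*$, the terms $-\alpha r_i$ are included in the sum.

We have $B-\Fh(v)=\Xi(v)+p-F(v)$ and
$\Gamma_g(Z_1,v)/N=\Xi^1(v)+p-F(v)$. Equation~\eqref{eq:excess} and
monotonicity of $\Gamma_g$ give
\begin{equation}\label{eq:two}
\begin{aligned}
 R_m(C_B)-R_\infty&=\int_0^\infty\E[\pm\Xi(v)-d(v)]_+\,dv,\\
 \Psi_m(g)&=\int_0^\infty N\E[\pm\Xi^1(v)-d(v)]_+\,dv.
\end{aligned}
\end{equation}
Fix $\eta\in(0,1/4)$. Take $\delta<\min\{1,t\}$ small enough that
$\bigl|d(v)-h|v-t|\bigr|\le\eta h|v-t|$ for $|v-t|\le\delta$, and take
$v_0>t+1$ with $1-F(v_0)\le\alpha/8$. We compare the integrals on three
regions. The constants $K$ below do not depend on $\eta$, $\delta$, or $v_0$.

\paragraph{Near the quantile.}
Let $\phi_a(x)=\int_0^\delta(|x|-ay)_+\,dy$. For $a\ge h/2$,
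\[
 |\partial_a\phi_a(x)|=\tfrac12\min\{|x|/a,\delta\}^2\le K\chi(x).
\]
Consider a function $x(v)$, and put
$\Delta=\sup_{|v-t|\le\delta}|x(v)-x(t)|$. With $y=|v-t|\le\delta$,
subadditivity of the positive part gives
\begin{align*}
 [\pm x(v)-d(v)]_+&\le[\pm x(t)-(1-2\eta)hy]_++[\Delta-\eta hy]_+,\\
 [\pm x(v)-d(v)]_+&\ge[\pm x(t)-(1+2\eta)hy]_+-[\Delta-\eta hy]_+.
\end{align*}
Integrating, we obtain
\begin{equation}\label{eq:near}
 \Bigl|\int_{t-\delta}^{t+\delta}[\pm x(v)-d(v)]_+\,dv-\phi_h(x(t))\Bigr|
 \le K\eta\chi(x(t))+K\chi(\Delta)/\eta.
\end{equation}
For $x=\Xi$, apply \eqref{eq:maximal} with $\Phi=\chi_0$ on each side of
$t$, and then \eqref{eq:martingale}. This gives
\[
 \E\chi(\Delta)\le KN\E\chi(u\1\{|S-t|\le\delta\})=K\omega(\delta).
\]
For $x=\Xi^1$, the variable $\Delta$ is at most $u_1\1\{|S_1-t|\le\delta\}$
plus the mean of that quantity. Jensen's inequality for $\chi_0$ gives
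$N\E\chi(\Delta)\le K\omega(\delta)$. The function $\phi_h$ is Lipschitz and
equals $x^2/(2h)$ near zero. By \eqref{eq:near} and Lemma~\ref{lem:one},
the integrals in \eqref{eq:two} over this region differ by at most
\begin{equation}\label{eq:near-error}
 K\eta\omega+K\omega(\delta)/\eta+o(\omega).
\end{equation}

\paragraph{Away from the quantile.}
Let $0\le v\le v_0$ and $|v-t|>\delta$. The function
$x\mapsto[\pm x-d(v)]_+$ is Lipschitz, vanishes near zero, and is at most
$\chi(x)/d(v)\le K\chi(x)/\delta$. By Lemma~\ref{lem:one}, the difference of
the two integrands, divided by $\omega$, tends to zero for each $v$ and is
bounded by $K/\delta$. Dominated convergence shows that the integrals over
this region differ by $o(\omega)$.

\paragraph{Large scores.}
For $v>v_0$, the first integrand in \eqref{eq:two} is
$\E(\Gh(v)-\alpha M)_+$. Since $M\ge0$,
\[
 (\Gh(v)-\alpha M)_+
 =\sum_{i:\,u_i>0,\ S_i>v}u_i\bigl(1-\alpha M/\Gh(v)\bigr)_+.
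\]
Put $G'=\sum_{i\ge2}u_i\1\{S_i>v_0\}$, so that $\Gh(v)\le u_1+G'$. By
symmetry, the first integral over $v>v_0$ is at most
\[
 N\E[(S_1-v_0)_+\Theta],\qquad
 \Theta=u_1\Bigl(1-\frac{\alpha M}{u_1+G'}\Bigr)_+,
\]
with $\Theta=0$ if $u_1=0$. Let $M'$ be the product or sum defining $M$
with the first observation omitted. Thus $M=(1+r_1)M'$ or $M=M'+r_1$, and
$(G',M')$ is independent of $Z_1$.

Suppose $u_1\le\alpha/4$. For large $m$ we have $r_1\ge-1/4$, so $\Theta>0$
requires $G'>\alpha/4$ or $M'<3/4$. Since $\E G'\le\alpha/8$,
Lemma~\ref{lem:one}(a) bounds the probability of this event by $K\omega$.
As $\Theta\le u_1$, this case contributes at most $K\omega\,\E_Q(S-v_0)_+$.

Suppose $u_1>\alpha/4$. Then $\Theta\le(u_1+G'-\alpha M)_+$ and
$|M-1-r_1|\le Ku_1|M'-1|$. Hence
\[
 \E[\Theta\mid Z_1]
 \le\{u_1-\alpha(1+r_1)\}_++Ku_1\{1-F(v_0)+\sqrt\omega\}.
\]
For $v_0<v<S_1$ we have
\[
 \Xi^1(v)-d(v)=u_1-\alpha(1+r_1)+(1-1/N)\{1-F(v)\}\ge u_1-\alpha(1+r_1).
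\]
The contribution of the first term is therefore at most the second integral
in \eqref{eq:two} over $v>v_0$. For the other term, \eqref{eq:condmean}
gives $N\E[S_1u_1\1\{u_1>\alpha/4\}]\le K\omega$. On this region, the first
integral thus exceeds the second by at most
\begin{equation}\label{eq:tail-error}
 K\omega\bigl\{\E_Q(S-v_0)_++1-F(v_0)+\sqrt\omega\bigr\}.
\end{equation}

Add the three errors and divide by $\omega$. Let $m\to\infty$, then
$\delta\downarrow0$ and $v_0\to\infty$, and finally $\eta\downarrow0$.
Assumption \eqref{A2} controls \eqref{eq:near-error}, and $\E_QS=V<\infty$
controls \eqref{eq:tail-error}. This proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

Here $B-\Fh(v)=\Gh(v)-\alpha$. Put
$\Delta=\sup_{v\ge t-\delta}|\Gh(v)-1+F(v)|$. The moment assumption and
\eqref{eq:maximal} with $\Phi(x)=x^2$ give $\E\Delta^2\le K/N$. Fix $v_0>t$
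with $1-F(v_0)\le\alpha/4$, and consider \eqref{eq:excess} before taking
expectations. By \eqref{eq:d}, the integral over $[t-\delta,v_0]$ is at most
\[
 \int_{t-\delta}^{v_0}\{\Delta-d(v)\}_+\,dv\le K\Delta^2.
\]
For $v<t-\delta$, monotonicity of $\Gh$ bounds the integrand by
$\{\Delta-d(t-\delta)\}_+\le K\Delta^2$. For $v>v_0$, the integrand is at
most $\Gh(v)\1\{\Gh(v_0)>\alpha\}$. With $G'$ as above, its expected
integral is at most
\[
 \E\bigl[wS\,\1\{S>v_0,\ w>\alpha N/2\}\bigr]+V\,\Prob\{G'>\alpha/2\}.
\]
The first term is at most $2\E[w^2S\1\{S>v_0\}]/(\alpha N)$, and the second
is $O(1/N)$ by Chebyshev's inequality. \qed

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $\bar\ell=\E\ell$. Lemma~\ref{lem:max} gives $\bar\ell=t+o(1/N)$ and
$\E[(1+w)\ell]<\infty$. The latter bound shows that $\E_{P'}w<\infty$ and
justifies the uses of Fubini's theorem below. Put
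\[
 L=t\prod_{i=1}^N\frac{\ell(Z_i)}{\bar\ell}=t\,\frac{dP'^N}{dP^N},\qquad
 \xi(z,v)=g^\circ(x)-p-w(x)\1\{s(z)\le v\}+F(v).
\]
For each $v$, $\E\xi(Z,v)=0$ and $|\xi|\le K(1+w)$. We have
\[
 A_C-\Fh(v)=\Bigl\{A_C-\frac1N\sum_ig^\circ(X_i)\Bigr\}
 +\{p-F(v)\}+\frac1N\sum_i\xi(Z_i,v).
\]
In \eqref{eq:risk-lower}, restrict the integral to $[0,L]$ and remove the
positive part. By symmetry,
\begin{equation}\label{eq:dual}
 R_m(C)\ge t\{\E_{P'^N}A_C-\E_{P'}g^\circ\}
 +R_\infty-\E J(L)+\E\int_0^L\xi(Z_1,v)\,dv.
\end{equation}
The last three terms do not involve $C$. Since
$\Gamma_g=\xi-N(F-p)+\E g-p$, we also have
\[
 \Psi_m(g)=\E\int_t^{\ell(Z)}\xi(Z,v)\,dv-N\E J(\ell(Z))+o(1/N).
\]
It therefore suffices to prove
\begin{align}
 \E J(L)&=N\E J(\ell(Z))+o(\omega),\label{eq:J}\\
 \E\int_0^L\xi(Z_1,v)\,dv
 &=\E\int_t^{\ell(Z)}\xi(Z,v)\,dv+o(\omega).\label{eq:xi}
\end{align}

\emph{The population term.}
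Let $r_i=\ell(Z_i)/\bar\ell-1$. These variables are centered and at least
$-1$. Lemma~\ref{lem:max}(a), \eqref{eq:condmean}, and \eqref{eq:scale} give
\[
 N\E\chi(r_1)\le KN\bigl\{\E[b^2\1\{b\le\varepsilon_0\}]
 +(1+V)P\{b>\varepsilon_0\}+(\bar\ell-t)^2\bigr\}\le K\omega.
\]
The function $x\mapsto J(t+tx)$ is Lipschitz and equals
$ht^2x^2/2+o(x^2)$ at zero. Lemma~\ref{lem:one}(b) gives
$\E J(L)=N\E J(\theta\ell)+o(\omega)$, where $\theta=t/\bar\ell=1+o(1/N)$.
Moreover,
\[
 |J(\theta\ell)-J(\ell)|\le K|\theta-1|\,b\,(1+s).
\]
For $b\le\varepsilon_0$, this follows from \eqref{eq:d}, since $\ell$ and
$\theta\ell$ are within $Kb$ of $t$. For $b>\varepsilon_0$, it follows from
$|J'|\le1$. As $N\E[b(1+S)]=2(1+V)$, we obtain \eqref{eq:J}.

\emph{The empirical term.}
Write $L=\rho\,\ell(Z_1)$ with $\rho=\theta\prod_{i\ge2}(1+r_i)$. The
variable $\rho\ge0$ is independent of $Z_1$, and $\E|\rho-1|\to0$ by
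Lemma~\ref{lem:one}(a). Independence gives
$\E\int_0^{\rho t}\xi(Z_1,v)\,dv=0$. Suppressing $Z_1$, the difference
between the two expectations in \eqref{eq:xi} is the mean of
\[
 \mathcal R=\int_{\rho t}^{\rho\ell}\xi(v)\,dv-\int_t^\ell\xi(v)\,dv
 =\int_t^\ell\{\rho\xi(\rho v)-\xi(v)\}\,dv.
\]
Fix $\varepsilon\in(0,\varepsilon_0]$ and consider three events.

If $b>\varepsilon$, the first expression gives
$|\mathcal R|\le K|\rho-1|(1+w)(1+s)$. By \eqref{eq:condmean} and
\eqref{eq:scale}, this event contributes at most
$K\E|\rho-1|\,\omega/\varepsilon=o(\omega)$.

If $b\le\varepsilon$ and $|\rho-1|>\varepsilon$, the second expression gives
\[
 |\mathcal R|\le K(1+\rho)(1+w)b\le K\varepsilon^{-1}|\rho-1|(1+w)b.
\]
This event also contributes $o(\omega)$.

If $b\le\varepsilon$ and $|\rho-1|\le\varepsilon$, then $v$ and $\rho v$ are
within $K\varepsilon$ of $t$ throughout the second integral. By \eqref{eq:d},
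\[
 |\mathcal R|\le
 Kb\bigl[\varepsilon(1+w)+w\1\{|s-t|\le K\varepsilon\}\bigr].
\]
By \eqref{eq:scale}, this event contributes at most
$K\varepsilon\omega+K\omega(K\varepsilon)$.

Divide by $\omega$, let $m\to\infty$, and then let
$\varepsilon\downarrow0$. Assumption \eqref{A2} gives \eqref{eq:xi}.
Substitution in \eqref{eq:dual} proves \eqref{eq:lower}.
\end{proof}

\end{document}
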